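\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\title{The Exact Minimax Risk of Sparse Regression in Tensor Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Tensor product spaces allow a regression function to contain interactions of every order at a modest statistical cost. We study the sparse model, in which only $D$ unknown features out of $d$ matter. For this model Zhang and Simon bounded the squared error of an $l_1$-penalized sieve estimator by $O_p(\log d\,\log n\,(\log^{D-1}n/n)^{2/3})$. Under weaker assumptions, we determine the minimax risk up to a factor $1+o(1)$, for every fixed $D\ge2$, every smoothness $s>1/2$ and every $d$ with $\log d=o(n)$. The risk has a phase transition. Until $\log d$ reaches an explicit threshold, which grows like a power of $n$, the irrelevant features cost nothing, even in the leading constant. Beyond the threshold, Pinsker's constant is replaced by the value of a different extremal problem, which we solve. One explicit sieve estimator attains the exact risk in all regimes. It does not know the feature distribution, the noise level, the norm of the regression function or $D$, and it needs no smoothness of the feature density.
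\end{abstract}

\section{Introduction}

Estimating the conditional mean of an outcome from many features involves two tasks. One has to find the features that matter, and one has to fit a function of those features. When the function is only assumed to be smooth, each task has its own statistical cost, and it is natural to ask how the two costs combine.

Zhang and Simon \cite{ZS} studied this question for a regression function $f^0$ that depends on $D$ out of $d$ features and lies in the first-order Sobolev space with dominating mixed derivatives. They assume sub-Gaussian noise and a feature density bounded above and away from zero. Their main result \cite[Theorem 5.1]{ZS} is that an $l_1$-penalized sieve estimator satisfies
\begin{equation}\label{eq:ZS}
\|f_n^{PLS}-f^0\|_{L_2(\rho_X)}^2=O_p\Big(\log(d)\log(n)\Big(\frac{\log^{D-1}n}{n}\Big)^{2/3}\Big).
\end{equation}
In this bound the two costs multiply. For other smoothness classes they are known to add, up to constants \cite{DIT,YT,TZ}. Standard selection arguments give the same conclusion here, namely the order $(\log^{D-1}n/n)^{2/3}+\log(d)/n$, and we use this only as a preliminary step.

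In this paper we find the minimax risk itself (Theorem~\ref{th:main}). To first order it is the \emph{larger} of two quantities. The first is Pinsker's risk for known active features. The second is the largest squared norm that a smooth function can have while its active features remain impossible to locate. We also construct an estimator that attains this value. It is different from the estimator in \eqref{eq:ZS}, and its computational cost has the same dependence on $d$.

\textbf{Notation:} Vectors are bold, and $\bx^k$ is the $k$-th entry of $\bx$. The features have distribution $\rho_X$ on $[0,1]^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\rho_X)$, and $\|\cdot\|_2$ for the Lebesgue $L_2$ norm. The symbol $|\cdot|$ denotes a Euclidean norm or a cardinality. Integrals of functions of $t$ are over $(0,\infty)$. Constants $C$ may change from line to line and do not depend on $n$ or $d$.

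\section{Univariate Regression and Pinsker's Constant}

We use the cosine basis $\phi_1=1$, $\phi_j(x)=\sqrt2\cos((j-1)\pi x)$, and we fix a smoothness $s>1/2$. Over the ellipsoid $\sum_jj^{2s}\beta_j^2\le Q^2$, a truncated series has the optimal rate but not the optimal constant. Pinsker \cite{Pin} showed, in the white noise model, that the optimal constant is reached by shrinking the empirical coefficients gradually. Regression versions are given in \cite{Nus,EP}. In terms of a rescaled frequency $t$, the shrinkage factor and the constant are
\[
a^P(t)=\big(1-(t/\tau)^s\big)_+,\qquad \tau^{2s+1}=\frac{(s+1)(2s+1)}{s},\qquad P_s=(2s+1)^{\frac1{2s+1}}\Big(\frac s{s+1}\Big)^{\frac{2s}{2s+1}}.
\]
The least favorable signal-to-noise ratio at frequency $t$ is $v^P=a^P/(1-a^P)$. Direct integration gives
\begin{equation}\label{eq:pinsker}
\int t^{2s}v^P=1,\qquad \int\frac{v^P}{1+v^P}=\tau^{-2s}+\int (a^P)^2=P_s .
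\end{equation}

\section{Multivariate Nonparametric Models}

When the active features are known, tensor product models are well understood. Lin \cite{Lin} found the minimax rate in regression, and Ingster and Suslina \cite{IS07} studied sharp asymptotics in white noise.

When they are unknown, the estimation results we are aware of determine the risk at best up to constants. For isotropic smoothness classes, Dalalyan, Ingster and Tsybakov \cite{DIT} obtained the minimax rate in white noise, and Yang and Tokdar \cite{YT} obtained it in regression. Tan and Zhang \cite{TZ} reached rates of this form by double penalization, in a framework that includes functional ANOVA models. The related problems of detecting a function of few variables and of selecting those variables are treated in \cite{IS13,CD,ST}. For sparse vectors, where no smoothing is needed, the sharp cost of $2\log d$ noise variances per unknown location is classical \cite{DJ}. Our formula connects this constant with Pinsker's.

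\subsection{Sparse Tensor Product Models}

For $\bj\in(\mathbb N^+)^d$ let $\psi_\bj(\bx)=\prod_k\phi_{\bj^k}(\bx^k)$ and $c_\bj=\prod_k\bj^k$. For $f=\sum\beta_\bj\psi_\bj$ put $\|f\|_{(s)}^2=\sum c_\bj^{2s}\beta_\bj^2$. Given $S\subseteq\{1,\dots,d\}$, let $\mathcal E_S$ be the set of functions of the features in $S$ with $\|f\|_{(s)}\le Q$.

We observe $n$ independent copies of $(\bX,Y)$, where $Y=f^0(\bX)+\epsilon$. Fix an integer $D\ge1$, numbers $Q,\sigma>0$, and $U\ge\max(1,2\sigma)$. Let $\mathcal P_d$ be the set of laws satisfying the following conditions.
\begin{itemize}
\item[(\textbf{SpS})] $f^0\in\mathcal E_{S^0}$ for some set $S^0$ with $|S^0|=D$.
\item[(\textbf{Des})] Every collection of at most $2D$ features has a joint density with values in $[1/U,U]$. Moreover $\rho_X\le U\nu$ for some product probability measure $\nu$ whose factors have densities bounded by $U$.
\item[(\textbf{Noi})] $E[\epsilon\mid\bX]=0$, $E[\epsilon^2\mid\bX]\le\sigma^2$ and $E[e^{|\epsilon|/U}\mid\bX]\le2$.
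\end{itemize}
The assumptions behind \eqref{eq:ZS} imply these conditions with $s=1$, with $\nu$ the Lebesgue measure, and with suitable $Q,\sigma,U$. Indeed, $\|\cdot\|_{(1)}$ is an equivalent norm on the mixed Sobolev space \cite[Appendix B]{ZS}. Our conditions also allow sub-exponential noise. They allow independent nonuniform features too, although the joint density of such features need not be bounded uniformly in $d$.

The scale of the problem is described by
\[
\ell_n=\frac1{(D-1)!}\Big(\frac{\log n}{2s+1}\Big)^{D-1},\qquad x_n=\Big(\frac{nQ^2}{\sigma^2\ell_n}\Big)^{\frac1{2s+1}},\qquad N=x_n\ell_n,\qquad \Delta=\frac{\sigma^2N}{n}=Q^2x_n^{-2s}.
\]
Let $T_D(x)=\#\{\bj\in(\mathbb N^+)^D:c_\bj\le x\}$. It is classical that $T_D(x)\sim x\log^{D-1}(x)/(D-1)!$; see \cite[Appendix E]{ZS}. Hence
\begin{equation}\label{eq:count}
T_D(tx_n)/N\to t\qquad\text{for every }t>0 .
\end{equation}
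Thus $N$ is the effective number of coefficients. We compare it with the size of the search through
\[
L=D\log d,\qquad \gamma_n=L/N .
\]
The constant that competes with Pinsker's is
\begin{equation}\label{eq:H}
H_s(\gamma)=\sup\Big\{\int v\ \Big|\ v\ge0,\ \ \int t^{2s}v\le1,\ \ \frac12\int\{v-\log(1+v)\}\le\gamma\Big\}.
\end{equation}
Here $v(t)$ is again a signal-to-noise ratio. The first constraint expresses smoothness. The second says that the Kullback--Leibler divergence from pure noise, for a Gaussian signal with this profile, is at most $L$. By Lemma~\ref{lem:H}, $H_s$ is continuous, concave and strictly increasing, with $H_s(0)=0$ and $2\gamma\le H_s(\gamma)\le2\gamma+C$. For $\gamma>0$ the supremum is attained at
\begin{equation}\label{eq:v}
v_\gamma=\frac{w_\gamma}{1-w_\gamma},\qquad w_\gamma(t)=(\alpha-\alpha't^{2s})_+ ,
\end{equation}
where $\alpha\in(0,1)$ and $\alpha'>0$ make both constraints equalities.

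\section{Shrinkage Sieve Estimators in Tensor Product Models}\label{sec:shrink}

We first describe how to fit a function of a given set $S$ of $D$ features. Set aside $n_0=\lceil n/\log n\rceil$ observations for validation. Divide the others into $K\ge3$ batches of size $m=\lfloor(n-n_0)/K\rfloor$, numbered $0,\dots,K-1$. Let $\langle\cdot,\cdot\rangle_k$ be the empirical inner product of batch $k$, and let $\|\cdot\|_0$ be the empirical norm of batch $0$.

For any set $B$ of features, let $V_B$ be the span of those $\psi_\bj$ that depend only on features in $B$ and have $c_\bj\le x_n\sqrt{\log n}$. Our sieve is $V_S$. Its lower-order part is $W_S=\sum_{B\subsetneq S}V_B$. The asymptotics of $T_D$ give
\begin{equation}\label{eq:dims}
J:=\dim V_S\sim N\sqrt{\log n},\qquad \dim W_S=o(N).
\end{equation}
If $\|\cdot\|_0$ is not a norm on $V_S$, the set $S$ is discarded. Otherwise let $V_S'$ be the $\langle\cdot,\cdot\rangle_0$-orthogonal complement of $W_S$ in $V_S$, and let $\Pi_S$ be the corresponding projection onto $V_S'$. Section~\ref{sec:unravel} specifies a $\langle\cdot,\cdot\rangle_0$-orthonormal basis $(e_j)$ of $V_S$ and frequencies $t_j\ge0$. Both depend on $S$.

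A \emph{filter} is a nonincreasing, compactly supported function $a:[0,\infty)\to[0,1]$ with $a(0)=1$. It acts on $V_S$ by $a[\sum\theta_je_j]=\sum a(t_j)\theta_je_j$. Given a preliminary estimate $g\in V_S$, we correct it with the residuals of batches $1,\dots,k$:
\begin{equation}\label{eq:z}
z_{S,k}=g+\frac1k\sum_{l=1}^k\sum_{j=1}^J\langle Y-g,e_j\rangle_l\,e_j .
\end{equation}
We then shrink in two ways:
\begin{equation}\label{eq:fits}
f_S^P=a^P[z_{S,K-1}],\qquad f_{S,k}=a_k[z_{S,k}]\quad(1\le k\le K-2).
\end{equation}
The filters $a_k$ depend on a tuning parameter $\gamma\in(0,\infty]$. For finite $\gamma$ we set
\[
a_k(t)=\frac{kv_\gamma(t)}{K+kv_\gamma(t)}\quad(t>0),\qquad a_k(0)=1 .
\]
For $\gamma=\infty$ we set $a_k=a^P$.

\subsection{Technical Details: Unravelling under an Unknown Design}\label{sec:unravel}

Zhang and Simon order, or ``unravel'', the basis functions by the size of $c_\bj$. For a sharp constant we adapt this ordering to the design. Consider the quadratic form
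\[
\mathcal Q(f)=\min_{w\in W_S}\|f+w\|_{(s)}^2,\qquad f\in V_S .
\]
Let $(e_j)$ be a $\langle\cdot,\cdot\rangle_0$-orthonormal basis that diagonalizes $\mathcal Q$, and define $t_j$ by $\mathcal Q(e_j)=(x_nt_j)^{2s}$. The $e_j$ with $t_j=0$ span $W_S$, and the others span $V_S'$.

We prove in Appendix~\ref{app:unravel} that at most $(t+o(1))N$ of the $t_j$ lie in $[0,t]$. By \eqref{eq:count}, this is the count for uniform features. The bound holds uniformly over bounded densities, however rapidly they oscillate. It is the only place where $D\ge2$ is needed.

\section{Aggregated Sieve Estimators in Sparse Models}\label{sec:sparse}

If the highest-order interaction of $f^0$ is strong, we can narrow $S^0$ down to a short list and use Pinsker's filter. If it is weak, we average over all sets. The filters $a_k$ are chosen so that these two strategies leave no gap between them. For a tuning vector $(D,Q,\sigma,\gamma,K,\lambda,b)$ we build candidate estimates as follows.

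\begin{itemize}
\item[1.] \emph{Pilot.} For each $S$ of size $D$, fit least squares on the first half of batch $0$, using the $\psi_\bj\in V_S$ with $c_\bj\le x_n$. Project the fit onto $\mathcal E_S$ in $\|\cdot\|_2$; this only shrinks its coefficients. Let $\tilde f$ be the resulting function with the least squared error on the second half of batch $0$, and let $\tilde S$ be its set. The function $\tilde f$ is a candidate.
\end{itemize}
Steps 2 and 3 are carried out for each $B\subseteq\tilde S$. Let $g$ be the sum of those terms in the cosine expansion of $\tilde f$ that involve only features in $B$. Compute \eqref{eq:fits} with this $g$ for all $S\supseteq B$ of size $D$.
\begin{itemize}
\item[2.] \emph{Short list.} Let $u_{S,k}$ be the $\|\cdot\|_0$-projection of $\Pi_Sf_{S,k}$ onto the ball $\{u\in V_S':\|u\|_0^2\le\Delta\log n\}$. Give $S$ the score
\[
\Lambda_S=\frac1K\sum_{k=1}^{K-2}\big\{2\langle Y-g,u_{S,k}\rangle_{k+1}-\|u_{S,k}\|_0^2\big\}.
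\]
For the $\lceil\log n\rceil$ sets with the highest scores (all sets, if there are fewer), $f_S^P$ is a candidate.
\item[3.] \emph{Mixture.} Let $i$ run through the observations of batches $2,\dots,K-1$ in order. For $i$ in batch $k+1$, let $F_{S,i}$ be $f_{S,k}$ clipped pointwise to $[\tilde f-b,\tilde f+b]$. Define probability weights and their mixtures by
\[
q_i(S)\propto\exp\Big(-\frac\lambda2\sum_{i'<i}\big(Y_{i'}-F_{S,i'}(\bX_{i'})\big)^2\Big),\qquad \bar F_i=\sum_Sq_i(S)F_{S,i}.
\]
The average $f^{mix}$ of the $\bar F_i$ is a candidate.
\end{itemize}
Step 2 is a prequential score in the sense of Dawid \cite{Daw}. Step 3 is the progressive mixture rule \cite{Yang,Cat,JRT,Aud}.

Finally we remove the tuning. As in \cite{ZS}, let $D'$ be a fixed upper bound on the active dimension. Fix an enumeration of all tuning vectors in which $D\le D'$ and $K\ge3$ are positive integers and the other entries are positive rationals, with $\gamma=\infty$ also allowed. Run Steps 1--3 for the first $\lceil\log n\rceil$ vectors, skipping any for which they are not defined. Clip all candidates to $[-\log n,\log n]$. Our estimator $\hat f_n$ is the candidate with the least squared error on the validation sample. It uses only the data, $s$ and $D'$.

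\begin{theorem}\label{th:main}
Let $s>1/2$ and $2\le D\le D'$. Let $d=d_n\ge D$ satisfy $\log d=o(n)$. Put
\[
R_n=\frac{\sigma^2N}{n}\,\max\Big\{P_s,\ H_s\Big(\frac{D\log d}{N}\Big)\Big\}.
\]
Then, as $n\to\infty$,
\[
\inf_{f_n}\sup_{\mathcal P_d}E\|f_n-f^0\|_{L_2(\rho_X)}^2\ \sim\ \sup_{\mathcal P_d}E\|\hat f_n-f^0\|_{L_2(\rho_X)}^2\ \sim\ R_n ,
\]
where the infimum is over all estimators. The lower bound already holds for uniform features and $\mathcal N(0,\sigma^2)$ noise.

For $D=1$, both risks are of order $R_n$. They are again asymptotic to $R_n$ if $\mathcal P_d$ is restricted to laws under which each feature is marginally uniform.
\end{theorem}

For $s=1$ we have $R_n\asymp(\log^{D-1}n/n)^{2/3}+\log(d)/n$. This is smaller than \eqref{eq:ZS} by a factor of order $\log n\cdot\min(\log d,N)$, and the bound holds in expectation. It gives consistency whenever $\log d=o(n)$, whereas \eqref{eq:ZS} gives none once $\log d\ge n^{2/3}$. No estimator can improve on it over $\mathcal P_d$ by any constant factor.

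To see the phase transition, let $\gamma_s^*$ be the unique solution of $H_s(\gamma)=P_s$.
\begin{itemize}
\item If $D\log d\le\gamma_s^*N$, the risk is asymptotic to $P_s\sigma^2N/n$. This is also the risk when $d=D$. For $s=1$ this range extends to $d=\exp(cn^{1/3}\log^{2(D-1)/3}n)$, with an explicit $c>0$.
\item If $D\log d/N\to\gamma\in(\gamma_s^*,\infty)$, the rate is unchanged, but the constant is $H_s(\gamma)>P_s$.
\item If $\log d/N\to\infty$, the risk is asymptotic to $2\sigma^2D\log(d)/n$, whatever the values of $s$ and $Q$.
\end{itemize}

For each tuning vector, the main computational task is to form and diagonalize matrices of size $J$, once for each set $S$. This takes $O(d^{D'}nJ^2)$ operations. For $s=1$ that is $d^{D'}n^{5/3}$ up to logarithms, compared with the $d^{D'}n^{4/3}$ reported in \cite{ZS}.

The theorem treats $D$ as fixed and $s$ as known. Several error terms in its proof decay only logarithmically, so we make no claim about small samples.

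\section{A Numerical Example}

For $s=1$, the case considered in \eqref{eq:ZS}, the integrals in \eqref{eq:H} are elementary. Write $\alpha=z^2/(1+z^2)$ with $z>0$. Up to a dilation of $t$, the maximizer is $(1+z^2)/(1+z^2t^2)-1$ on $[0,1]$. Put
\[
A_0=\frac{\arctan z}{z},\qquad A_1=(1+z^2)A_0-1,\qquad A_2=(1+z^{-2})(1-A_0)-\frac13 .
\]
The graph of $H_1$ is then the curve
\[
\gamma=\tfrac12(A_1+2A_0-2)A_2^{-1/3},\qquad H_1(\gamma)=A_1A_2^{-1/3}.
\]
Pinsker's constant is $P_1=(3/4)^{1/3}\approx0.909$. Numerically, the curve reaches this value at $z\approx0.78$, which gives $\gamma_1^*\approx0.08$.

\appendix

\section{Unravelling and Approximation Results}\label{app:unravel}

\subsection{The Uniform Design Is Least Favorable}

Spectral asymptotics for tensor products of fixed operators are studied in \cite{KNN}. We need a one-sided bound with the sharp constant that is uniform over densities, including densities that are not products. The proof approximates the Gram matrix by Toeplitz blocks, in the spirit of Szeg\H{o}'s limit theorem.

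\begin{lemma}\label{lem:spectral}
Let $D\ge2$ and $\eta>0$. There is $x_0=x_0(s,D,U,\eta)$ with the following property. Let $x\ge x_0$, and let $p\le U$ be a probability density on $[0,1]^D$. If $V$ is a linear space of cosine polynomials on which $\int f^2p\ge x^{-2s}\|f\|_{(s)}^2$, then $\dim V\le(1+\eta)T_D(x)$.
\end{lemma}

For $D=1$ and $p=1$ the same conclusion follows at once from Parseval's identity.

\begin{proof}
Fix $\delta\in(0,1/2)$, and write $T=T_D(x)$ and $\Gamma=\log x$. Limits refer to $x\to\infty$ with $\delta$ fixed, and they are uniform in $p$. We shall find at most $(1+C\delta)T$ linear conditions on $f=\sum\beta_\bj\psi_\bj$, with $C=C(D)$, which imply
\begin{equation}\label{eq:goal}
\Big(\int f^2p\Big)^{1/2}\le\big(\sqrt{1+\delta}+\sqrt U\delta^s\big)x^{-s}\|f\|_{(s)} .
\end{equation}
Apply this with $(1+\eta/2)x$ in place of $x$ and with $\delta$ small. Then no nonzero element of $V$ satisfies all the conditions, and the lemma follows.

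\emph{Step 1: boxes.} Partition $\mathbb N^+$ into consecutive intervals of the form $[a,(1+\delta)a]\cap\mathbb N^+$, with $a$ an integer. For a product $\mathcal C=I_1\times\dots\times I_{D-1}$ of such intervals, put
\[
y_{\mathcal C}=x\Big/\prod_{l<D}\min I_l,\qquad h_{\mathcal C}=\lceil\delta y_{\mathcal C}\rceil .
\]
Cut the column $\mathcal C\times\mathbb N^+$ into the congruent boxes $\mathcal C\times\{(k-1)h_{\mathcal C}+1,\dots,kh_{\mathcal C}\}$, $k\ge1$. On the $k$-th box,
\begin{equation}\label{eq:box}
c_\bj/x\ge(k-1)h_{\mathcal C}/y_{\mathcal C}.
\end{equation}

\emph{Step 2: typical indices.} Let $\mathcal J$ be the set of $\bj$ such that
\begin{itemize}
\item[(i)] $\delta x\le c_\bj\le x/\delta$;
\item[(ii)] $\bj^l\ge\Gamma$ for every $l$;
\item[(iii)] every index $\mathbf i$ with $|\mathbf i^l-\bj^l|\le\bj^l/\Gamma$ for all $l$ lies in the same box as $\bj$.
\end{itemize}
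We claim that at most $(\delta+o(1))T$ indices with $c_\bj\le x/\delta$ lie outside $\mathcal J$. Condition (i) excludes $(\delta+o(1))T$ of them. For any $I\subseteq\mathbb N^+$ and any $l$,
\begin{equation}\label{eq:slab}
\#\{\bj:c_\bj\le x/\delta,\ \bj^l\in I\}=\sum_{j\in I}T_{D-1}\Big(\frac x{\delta j}\Big)\le C_\delta\frac T{\log x}\sum_{j\in I}\frac1j .
\end{equation}
So (ii) excludes $o(T)$ indices.

Now let $\bj$ satisfy (i) and (ii). Its column has $y_{\mathcal C}\ge x\bj^D/c_\bj\ge\delta\bj^D\ge\delta\Gamma$. Hence, for every $l\le D$, the $l$-th side of its box has at least $\delta^2\bj^l$ points. Also, the box is contained in $\{\mathbf i:c_{\mathbf i}\le C_\delta x\}$. The indices that satisfy (i) and (ii) but violate (iii) therefore fill a proportion at most $2D/(\delta^2\Gamma)$ of boxes whose total size is $O(T)$. This proves the claim.

Our first conditions are $\beta_\bj=0$ for all $\bj\notin\mathcal J$ with $c_\bj\le x/\delta$.

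\emph{Step 3: the Gram matrix is almost block diagonal.} Put $\hat p(\bfm)=\int p(\bx)\prod_l\cos(\pi\bfm^l\bx^l)\,d\bx$. Bessel's inequality gives $\sum\hat p(\bfm)^2\le\int p^2\le U$, where the sum is over nonnegative integer vectors. For $\bj,\mathbf i\in\mathcal J$, the entry $G_{\bj\mathbf i}=\int\psi_\bj\psi_{\mathbf i}p$ is the sum of $\hat p(\bfm)$ over the $2^D$ vectors with
\[
\bfm^l\in\{|\bj^l-\mathbf i^l|,\ \bj^l+\mathbf i^l-2\}\quad\text{for each }l .
\]
Let $G^\circ_{\bj\mathbf i}=\hat p(\bj-\mathbf i)$ if $\bj$ and $\mathbf i$ share a box, and let $G^\circ_{\bj\mathbf i}=0$ otherwise.

Fix $\bfm$. The term $\hat p(\bfm)$ occurs at most $3^D$ times in each row of $G$. By \eqref{eq:slab}, all but $O(T\log\Gamma/\Gamma)$ rows $\bj$ satisfy $\bj^l\notin[\bfm^l/\Gamma,\Gamma\bfm^l]$ for every $l$. This bound is uniform in $\bfm$.

Consider an occurrence at $(\bj,\mathbf i)$ in such a row. We have $\mathbf i^l\ge|\bj^l-\bfm^l|\ge(1-1/\Gamma)\bj^l$ for all $l$. If $\bfm^l>\Gamma\bj^l$ for some $l$, then
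\[
c_{\mathbf i}\ge(\Gamma-1)(1-1/\Gamma)^{D-1}\delta x>x/\delta ,
\]
which contradicts (i). So $\bfm^l<\bj^l/\Gamma$ for all $l$. This forces $\bfm^l=|\bj^l-\mathbf i^l|$ for all $l$, and by (iii) the two indices share a box. The occurrence is therefore cancelled by $G^\circ$. Summing over $\bfm$,
\[
\sum_{\bj,\mathbf i\in\mathcal J}(G-G^\circ)_{\bj\mathbf i}^2\le o(T)\sum_\bfm\hat p(\bfm)^2=o(T).
\]
Thus $G-G^\circ$ has $o(T)$ eigenvalues above $\delta^{2s+1}$. We require $\beta=(\beta_\bj)_{\bj\in\mathcal J}$ to be orthogonal to their eigenvectors. By (i),
\begin{equation}\label{eq:offdiag}
\beta^\top(G-G^\circ)\beta\le\delta^{2s+1}|\beta|^2\le\delta x^{-2s}\|f\|_{(s)}^2 .
\end{equation}

\emph{Step 4: the blocks.} Consider a column that meets $\mathcal J$. The matrix $(\hat p(\bj-\mathbf i))$, indexed by a full box, is the same for every box of the column. It is positive semidefinite and has unit diagonal. So its $|\mathcal C|h_{\mathcal C}$ eigenvalues $\omega_r$ have mean one.

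Extend $\beta$ by zero outside $\mathcal J$. Require its restriction to the $k$-th box to be orthogonal to the eigenvectors with $\omega_r>((k-1)h_{\mathcal C}/y_{\mathcal C})^{2s}$. By \eqref{eq:box}, these conditions, imposed in all such columns, give
\begin{equation}\label{eq:diag}
\beta^\top G^\circ\beta\le x^{-2s}\|f\|_{(s)}^2 .
\end{equation}
Since $1/(2s)<1$, Jensen's inequality bounds the number of conditions in one column by
\[
\sum_r\big(1+\omega_r^{1/(2s)}y_{\mathcal C}/h_{\mathcal C}\big)\le|\mathcal C|(h_{\mathcal C}+y_{\mathcal C})\le(1+2\delta)|\mathcal C|\lfloor y_{\mathcal C}\rfloor .
\]
The last step uses $y_{\mathcal C}\ge\delta\Gamma\to\infty$. The sets $\mathcal C\times\{1,\dots,\lfloor y_{\mathcal C}\rfloor\}$ are disjoint and lie in $\{c_\bj\le(1+\delta)^{D-1}x\}$. So this step imposes at most $(1+C\delta)T$ conditions in total.

Finally, the part of $f$ with $c_\bj>x/\delta$ has $L_2(p)$ norm at most $\sqrt U(\delta/x)^s\|f\|_{(s)}$. Together with \eqref{eq:offdiag} and \eqref{eq:diag}, this proves \eqref{eq:goal}.
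\end{proof}

\subsection{The Empirical Frequencies}

We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tro} in the following form. Let $V$ be a $J$-dimensional space on which $\|f\|_\infty^2\le M_1\|f\|^2$, and let $0<\kappa<1$. Then the empirical inner product of $m$ observations satisfies
\begin{equation}\label{eq:iso}
|\langle f,f'\rangle_0-\langle f,f'\rangle|\le\kappa\|f\|\|f'\|\qquad\text{for all }f,f'\in V
\end{equation}
with probability at least $1-2J\exp(-\kappa^2m/(3M_1))$. By (\textbf{Des}),
\begin{equation}\label{eq:sup}
\|f\|_\infty^2\le2^DJ\|f\|_2^2\le CJ\|f\|^2\qquad(f\in V_S).
\end{equation}
From now on $\kappa=1/\log n$. Since $s>1/2$, the ratio $J^2/n$ decays like a power of $n$. Hence \eqref{eq:iso} holds on a given $V_S$ with probability $1-o(n^{-2})$. If $L=O(N)$, it holds on all the spaces $V_S$ at once with probability $1-o(1)$, because there are at most $e^L$ of them.

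\begin{corollary}\label{cor:freq}
Suppose that $D\ge2$, or that $D=1$ and each feature is uniform. If \eqref{eq:iso} holds on $V_S$, then every fixed filter $a$ satisfies $\sum_ja(t_j)^2\le N(\int a^2+o(1))$, uniformly in the law, in $S$ and in the sample.
\end{corollary}
\begin{proof}
Fix $t>0$. For $f$ in the span of $\{e_j:0<t_j\le t\}$, let $f'$ be the element of $f+W_S$ with the least norm $\|\cdot\|_{(s)}$. The map $f\mapsto f'$ is linear and injective, and
\[
\|f'\|_{(s)}^2=\mathcal Q(f)\le(tx_n)^{2s}\|f\|_0^2\le(tx_n)^{2s}\|f'\|_0^2\le(1+\kappa)(tx_n)^{2s}\|f'\|^2 .
\]
Lemma~\ref{lem:spectral}, \eqref{eq:count} and \eqref{eq:dims} give $\#\{j:t_j\le t\}\le(t+o(1))N$. Now approximate $a^2$ from above by nonnegative combinations of indicators of intervals $[0,t]$.
\end{proof}

\section{Theoretical Guarantee of the Aggregated Estimator}\label{app:upper}

The proof of the upper bound has four parts.
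\begin{itemize}
\item The pilot has the right order of risk (Lemma~\ref{lem:pilot}).
\item For the true set, the shrinkage estimators obey sharp risk bounds (Lemmas~\ref{lem:filter} and~\ref{lem:key}).
\item The mixture costs about $2\sigma^2L/n$ more than these estimators (Lemma~\ref{lem:mix}).
\item When that is too much, the true set is on the short list (Lemmas~\ref{lem:true} and~\ref{lem:false}).
\end{itemize}
Put $r_n=(N+L)/n$. Then $r_n\to0$, and $r_n\asymp R_n$ by Lemma~\ref{lem:H}.

We make two reductions. First, we may assume that $Q$ and $\sigma$ are rational. Increasing them slightly enlarges the class of laws. It changes $R_n$ by a factor close to one, uniformly in $n$, because concavity gives $H_s(c\gamma)\le\max(1,c)H_s(\gamma)$. (The inequality $U\ge2\sigma$ is used only for the lower bound.) Second, by passing to subsequences we may assume that $\gamma_n\to\gamma_\infty\in[0,\infty]$.

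We study one fixed tuning vector whose first three entries are the true $D,Q,\sigma$. Constants may depend on this vector. All bounds are uniform over the laws considered.

\subsection{Validation and the Pilot Estimator}

The following bound is standard.

\begin{lemma}\label{lem:valid}
Let $f^0,g_1,\dots,g_M$ be bounded by $M_0\ge1$. Let $\hat g$ be the $g_l$ with the least squared error on $m'$ fresh observations. For $\delta\in(0,1]$ and $y>0$, with probability at least $1-e^{-y}$,
\[
\|\hat g-f^0\|^2\le(1+\delta)\min_l\|g_l-f^0\|^2+\frac{CM_0^2(\log(2M)+y)}{\delta m'} .
\]
\end{lemma}
\begin{proof}
The variable $\xi_l=(Y-g_l(\bX))^2-\epsilon^2$ has mean $\|g_l-f^0\|^2$. By (\textbf{Noi}), $E|\xi_l|^k\le k!(CM_0^2)^{k-1}E\xi_l$ for $k\ge2$. Apply Bernstein's inequality and a union bound. With the stated probability, every sample mean is within $\frac\delta3E\xi_l+CM_0^2(\log(2M)+y)/(\delta m')$ of $E\xi_l$. Comparing $\hat g$ with the best $g_l$ gives the result.
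\end{proof}

\begin{lemma}\label{lem:pilot}
For every $D\ge1$, we have $E\|\tilde f-f^0\|^4\le Cr_n^2$.
\end{lemma}
\begin{proof}
Consider the least-squares fit for $S^0$. Let $\Psi$ be the vector of its $O(N)$ basis functions. Let $f'$ be the truncation of $f^0$ to these functions, so that $\|f^0-f'\|_2^2\le\Delta$.

Outside an event of probability $o(n^{-2})$, the empirical Gram matrix has smallest eigenvalue at least $1/(2U)$. The $\|\cdot\|_2$-distance from the fit to $f'$ is then at most $2U|\bar\xi|$, where $\bar\xi$ is the sample mean of $\xi=(Y-f'(\bX))\Psi(\bX)$. Bessel's inequality gives $|E\xi|\le U\sqrt\Delta$, and $E|\xi|^4\le CN^2$. Hence $E|\bar\xi|^4\le C(N/n)^2$.

Projection onto $\mathcal E_{S^0}$ does not increase the $\|\cdot\|_2$-distance to $f^0$. All elements of all the sets $\mathcal E_S$ are bounded by one constant, since $\sum_{\bj\in(\mathbb N^+)^D}c_\bj^{-2s}<\infty$. So the error of the projected fit for $S^0$ has fourth moment $O((N/n)^2)$. Now apply Lemma~\ref{lem:valid} with $M\le e^L$ and $\delta=1$.
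\end{proof}

Let $A$ be a large constant. Let $\Omega$ be the event, determined by batch $0$, on which
\begin{itemize}
\item $\|\tilde f-f^0\|^2\le Ar_n$;
\item \eqref{eq:iso} holds on $V_{S^0}$, and on every $V_S$ if $\gamma_\infty<\infty$.
\end{itemize}
Lemma~\ref{lem:pilot} gives $\Pr(\Omega^c)\le C/A^2+o(1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
E\big[\|\tilde f-f^0\|^2\,1_{\Omega^c}\big]\le(C/A+o(1))\,r_n ,
\end{equation}
where $C$ does not depend on $A$.

In the remaining lemmas of this appendix we condition on a realization of batch $0$ in $\Omega$, and we write $E_0$ for the conditional expectation. Probabilities are conditional too, and all remainders are uniform over such realizations. We also assume the hypothesis on $D$ in Corollary~\ref{cor:freq}.

We only use the run of Steps 2 and 3 with $B=\tilde S\cap S^0$. Put $h=f^0-g$. The terms of $\tilde f$ omitted from $g$ have coefficient zero in $f^0$. So (\textbf{Des}) gives $\|h\|_2^2\le\|\tilde f-f^0\|_2^2\le UAr_n$.

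Both $h$ and $\tilde f-f^0$ depend on at most $2D$ features and have $\|\cdot\|_{(s)}\le2Q$. Any such function $f$ satisfies, for every $y\ge1$,
\[
\|f\|_\infty\le2^D\Big\{T_{2D}(y)^{1/2}\|f\|_2+2Q\Big(\sum_{\bj\in(\mathbb N^+)^{2D},\,c_\bj>y}c_\bj^{-2s}\Big)^{1/2}\Big\}.
\]
Letting $y\to\infty$ slowly, we obtain
\begin{equation}\label{eq:h}
\|h\|^2=O(r_n),\qquad\|h\|_\infty=o(1),\qquad\|\tilde f-f^0\|_\infty=o(1).
\end{equation}

\subsection{Shrinkage on the True Set}

In this subsection $S=S^0$. Let $f^*$ be the truncation of the cosine expansion of $f^0$ to $V_S$, and let $\theta_j=\langle f^*,e_j\rangle_0$. Then
\begin{equation}\label{eq:ell}
\|f^0-f^*\|^2\le\frac{U\Delta}{\log^sn},\qquad\sum_jt_j^{2s}\theta_j^2=x_n^{-2s}\mathcal Q(f^*)\le\Delta .
\end{equation}
Put $\varrho=E_0z_{S,k}-f^*$, which does not depend on $k$. By \eqref{eq:z},
\begin{equation}\label{eq:mean}
\langle h,u\rangle=\langle f^*+\varrho-g,u\rangle_0\qquad(u\in V_S).
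\end{equation}
Thus $\langle\varrho,u\rangle_0=\langle f^0-f^*,u\rangle+\langle f^*-g,u\rangle-\langle f^*-g,u\rangle_0$. It follows from \eqref{eq:iso}, \eqref{eq:h} and \eqref{eq:ell} that $\|\varrho\|_0^2=o(r_n)$.

For a filter $a$, define
\[
\mathcal R_k(a)=\sum_j(1-a(t_j))^2\theta_j^2+\frac Kk\,\Delta\int a^2 .
\]

\begin{lemma}\label{lem:filter}
Let $a$ be a fixed filter with $\mathcal R_k(a)=O(r_n)$. Then
\[
E_0\|a[z_{S,k}]-f^0\|^2\le\mathcal R_k(a)+o(r_n),\qquad\|a[z_{S,k}]-f^*\|_0^2\le\mathcal R_k(a)+o_p(r_n).
\]
\end{lemma}
\begin{proof}
Write $z_{S,k}=f^*+\varrho+\zeta$. The coefficient vector of $\zeta$ is the mean of $km$ independent centered copies of $((Y-g(\bX))e_j(\bX))_j$. This vector has covariance at most
\[
(\sigma^2+\|h\|_\infty^2)(1-\kappa)^{-1}I=(\sigma^2+o(1))I .
\]
Its norm has fourth moment $O(J^2)$, because $\sum_je_j^2\le CJ$ by \eqref{eq:iso} and \eqref{eq:sup}.

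We have $a[z_{S,k}]-f^*=f'+a[\zeta]$, where $f'=a[f^*+\varrho]-f^*$ is not random and
\[
\|f'\|_0^2=\sum_j(1-a(t_j))^2\theta_j^2+o(r_n).
\]
Since $Km\sim n$, Corollary~\ref{cor:freq} gives $E_0\|a[\zeta]\|_0^2\le(K/k)\Delta(\int a^2+o(1))$. The cross term $\langle f',a[\zeta]\rangle_0$ has mean zero and variance $O(r_n/n)$. Separating the diagonal and off-diagonal terms of the double sum over observations shows that $\|a[\zeta]\|_0^2$ has variance $O(J^2/n^3+J/n^2)$. Both variances are $o(r_n^2)$.

This proves the second bound and its version in expectation. The first bound then follows from \eqref{eq:iso} and \eqref{eq:ell}.
\end{proof}

Since $1-a^P(t)\le(t/\tau)^s$, equations \eqref{eq:pinsker} and \eqref{eq:ell} give
\begin{equation}\label{eq:RP}
\mathcal R_k(a^P)\le(K/k)P_s\Delta .
\end{equation}
For the other filters, the relevant quantity is the size of the highest-order interaction,
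\[
Z=\|\Pi_Sf^*\|_0^2=\sum_{t_j>0}\theta_j^2 .
\]
If $\tilde S\ne S^0$, then $B\subsetneq S^0$ and $g\in W_S$. In that case $Z\le\|f^*-g\|_0^2=O(r_n)$, so Lemma~\ref{lem:filter} applies to every fixed filter.

The next inequality controls both the mixture and the score.

\begin{lemma}\label{lem:key}
Let $\gamma<\infty$, let $H=H_s(\gamma)$, and let $\alpha$ be as in \eqref{eq:v}. There is a constant $C_\gamma$, depending only on $s$ and $\gamma$, such that
\[
\frac1K\sum_{k=1}^{K-2}\mathcal R_k(a_k)\le(1-\alpha)Z+(\alpha H-2\gamma+C_\gamma/K)\Delta .
\]
\end{lemma}
\begin{proof}
Write $v=v_\gamma$ and $w=w_\gamma$. For $t>0$,
\[
\frac1K\sum_k(1-a_k)^2=\frac1K\sum_k\frac1{(1+kv/K)^2}\le\int_0^1\frac{dy}{(1+yv)^2}=1-w\le1-\alpha+\alpha't^{2s}.
\]
By \eqref{eq:ell}, the bias terms contribute at most $(1-\alpha)Z+\alpha'\Delta$.

Next, $(K/k)a_k^2$ is the value of $yv^2/(1+yv)^2$ at $y=k/K$. The integral of this expression over $y\in[0,1]$ is $\log(1+v)-w$. Since $v$ is bounded and compactly supported, the variance terms contribute at most $\Delta(\int\{\log(1+v)-w\}+C_\gamma/K)$. Identity \eqref{eq:dual} completes the proof.
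\end{proof}

\subsection{An Oracle Inequality for the Mixture}

The proof below is the usual potential argument for progressive mixtures \cite{JRT,Aud}. Clipping around the pilot allows $\lambda$ to approach $1/\sigma^2$.

\begin{lemma}\label{lem:mix}
Let $\lambda\sigma^2<1$, and let $b$ be small enough in terms of $\lambda,\sigma,U$. For large $n$,
\[
E_0\|f^{mix}-f^0\|^2\le\frac1{K-2}\sum_{k=1}^{K-2}E_0\|f_{S^0,k}-f^0\|^2+\frac{2L}{\lambda(K-2)m}.
\]
\end{lemma}
\begin{proof}
Choose $\bar\sigma^2\in(\sigma^2,1/\lambda)$. By (\textbf{Noi}) and the inequality
\begin{equation}\label{eq:taylor}
e^y\le1+y+\tfrac12y^2e^{|y|},
\end{equation}
we can take $b$ so small that $E[e^{y\epsilon}\mid\bX]\le e^{\bar\sigma^2y^2/2}$ for $|y|\le2\lambda b$, and also $\lambda(\bar\sigma^2+8b^2)\le1$. By \eqref{eq:h}, $f^0$ lies in the clipping interval for large $n$. Clipping therefore does not increase any error.

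Define
\[
\Phi_i=\log\sum_S\exp\Big(-\frac\lambda2\sum_{i'\le i}\big\{(Y_{i'}-F_{S,i'}(\bX_{i'}))^2-\epsilon_{i'}^2\big\}\Big).
\]
Its initial value is at most $L$. Condition on the past and on $\bX_i$. Put $\xi=(\bar F_i-f^0)(\bX_i)$ and $\xi_S=(F_{S,i}-\bar F_i)(\bX_i)$. Then $|\xi|,|\xi_S|\le2b$ and $\sum_Sq_i(S)\xi_S=0$. Moreover,
\[
\Phi_i-\Phi_{i-1}=\lambda\epsilon_i\xi-\frac\lambda2\xi^2+\log\sum_Sq_i(S)\exp\Big(\lambda\epsilon_i\xi_S-\lambda\xi\xi_S-\frac\lambda2\xi_S^2\Big).
\]
Let $y_S=-\lambda\xi\xi_S$. Our choice of $b$ gives $|y_S|\le1/2$ and $\frac\lambda2(1-\lambda\bar\sigma^2)\xi_S^2\ge y_S^2$. By Jensen's inequality, the conditional mean of the logarithm is at most
\[
\log\sum_Sq_i(S)e^{y_S-y_S^2}\le\log\sum_Sq_i(S)(1+y_S)=0 .
\]
So the final value of $\Phi$ has mean at most $L-\frac\lambda2\sum_iE_0\|\bar F_i-f^0\|^2$. Keeping only the term $S^0$ shows that this mean is at least $-\frac\lambda2\sum_iE_0\|F_{S^0,i}-f^0\|^2$. Compare the two bounds, divide by the number $(K-2)m$ of observations, and use the convexity of the squared norm.
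\end{proof}

\subsection{The Short List}

In this subsection $\gamma_\infty<\gamma<\infty$, so that $r_n\asymp\Delta$. We keep the notation of Lemma~\ref{lem:key}.

\begin{lemma}\label{lem:true}
If $\tilde S\ne S^0$, then $\Lambda_{S^0}\ge(\alpha-2/K)Z-(\alpha H-2\gamma+C_\gamma/K)\Delta-o_p(\Delta)$.
\end{lemma}
\begin{proof}
Write $S=S^0$ and $u=u_{S,k}$. Since $Z=O(\Delta)$, the function $\Pi_Sf^*$ lies in the ball of Step 2 for large $n$. By Lemma~\ref{lem:filter},
\[
\|u-\Pi_Sf^*\|_0^2\le\|f_{S,k}-f^*\|_0^2\le\mathcal R_k(a_k)+o_p(\Delta).
\]
In particular $\|u\|_0^2=O_p(\Delta)$.

Given batches $0,\dots,k$, the variable $\langle Y-g,u\rangle_{k+1}$ has mean $\langle h,u\rangle$ and variance $O(\Delta\log(n)/n)=o(\Delta^2)$. Since $g\in W_S$ and $u\in V_S'$, equation \eqref{eq:mean} gives $\langle h,u\rangle=\langle\Pi_Sf^*,u\rangle_0+o_p(\Delta)$. The $k$-th term of the score is therefore
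\[
Z-\|u-\Pi_Sf^*\|_0^2+o_p(\Delta)\ge Z-\mathcal R_k(a_k)-o_p(\Delta).
\]
Sum over $k$ and apply Lemma~\ref{lem:key}.
\end{proof}

When the features are dependent, a wrong set can also have a high score. The next lemma shows that few sets do.

\begin{lemma}\label{lem:false}
There is a constant $C$ such that, for large $n$ and with probability at least $1-1/n$, at most $C$ sets $S$ have $\Lambda_S\ge2\gamma\Delta$.
\end{lemma}
\begin{proof}
Put $\mu_S=\sup\{\langle h,u\rangle:u\in V_S',\ \|u\|\le1\}$.

\emph{Step 1: the score is controlled by $\mu_S$.} Choose $\lambda'$ with $\gamma_\infty/\gamma<\lambda'\sigma^2<1$, and let $c=(1-\lambda'\sigma^2)/2$. Condition on batches $0,\dots,k$, and let $u=u_{S,k}$. By \eqref{eq:iso} and \eqref{eq:sup}, $\|u\|_\infty^2\le CJ\Delta\log n=o(1)$, uniformly in $S$. So \eqref{eq:taylor}, \eqref{eq:h} and (\textbf{Noi}) give, for one fresh observation,
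\[
\log E\exp\{\lambda'(Y-g(\bX))u(\bX)\}\le\lambda'\langle h,u\rangle+\tfrac12\lambda'^2(\sigma^2+o(1))\|u\|^2 .
\]
Also $\|u\|_0^2\ge(1-\kappa)\|u\|^2$. For large $n$ it follows that
\[
\log E\exp\Big(\frac{\lambda'm}2\big\{2\langle Y-g,u\rangle_{k+1}-\|u\|_0^2\big\}\Big)\le\frac{\lambda'm}2\big(2\mu_S\|u\|-c\|u\|^2\big)\le\frac{\lambda'm\mu_S^2}{2c}.
\]
Iterating over $k$ gives $E_0\exp\{\frac12\lambda'Km(\Lambda_S-\mu_S^2/c)\}\le1$. Apply Markov's inequality and a union bound over at most $e^L$ sets. With probability at least $1-1/n$, every $S$ satisfies
\[
\Lambda_S\le\frac{\mu_S^2}c+\frac{2(L+\log n)}{\lambda'Km}=\frac{\mu_S^2}c+\Big(\frac{2\gamma_\infty}{\lambda'\sigma^2}+o(1)\Big)\Delta .
\]
On this event, $\Lambda_S\ge2\gamma\Delta$ implies $\mu_S^2\ge\eta\Delta$ for a fixed $\eta>0$.

\emph{Step 2: few sets have $\mu_S^2\ge\eta\Delta$.} We use the sunflower lemma \cite{ER}: any family of more than $D!(q-1)^D$ sets of size $D$ contains $q$ sets whose pairwise intersections all equal one set $B'$. It therefore suffices to bound the size $q\ge2$ of a sunflower $S_1,\dots,S_q$ whose members have $\mu_{S_l}^2\ge\eta\Delta$.

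Pick $u_l\in V_{S_l}'$ with $\|u_l\|=1$ and $\langle h,u_l\rangle\ge\sqrt{\eta\Delta}$. Let $w_l$ be obtained from $u_l$ by integrating out the features in $S_l\setminus B'$ under $\nu$. This operation sends each $\psi_\bj$ to a multiple of a basis function whose index product is no larger. Hence $w_l\in V_{B'}$.

The sets $S_l\setminus B'$ are disjoint, so the functions $u_l-w_l$ are orthogonal in $L_2(\nu)$. By (\textbf{Des}), their $L_2(\nu)$ norms are bounded. Since $\rho_X\le U\nu$, the averages $\bar u$ and $\bar w$ satisfy $\|\bar u-\bar w\|\le Cq^{-1/2}$.

On the other hand, $\bar w\in V_{B'}\subseteq W_{S_l}$ for every $l$. So $\langle u_l,\bar w\rangle_0=0$, and \eqref{eq:iso} gives $|\langle\bar u,\bar w\rangle|\le C\kappa$. Therefore
\[
\|\bar u\|^2=\langle\bar u,\bar u-\bar w\rangle+\langle\bar u,\bar w\rangle\le C(q^{-1/2}+\kappa).
\]
By \eqref{eq:h}, $\eta\Delta\le\langle h,\bar u\rangle^2\le C\Delta(q^{-1/2}+\kappa)$. Since $\kappa\to0$, this bounds $q$.
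\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:main}]
Every fixed tuning vector is used once $n$ is large. Let $\mathcal M$ be the least value of $\|f-f^0\|^2$ among its candidates. For large $n$, clipping at $\pm\log n$ does not increase this value. There are $O(\log^2n)$ candidates in all. Lemma~\ref{lem:valid}, with $M_0=\log n$ and $\delta=1/\log n$, gives
\[
E\|\hat f_n-f^0\|^2\le(1+o(1))E\mathcal M+o(r_n).
\]
Since $\mathcal M\le\|\tilde f-f^0\|^2$, Lemma~\ref{lem:pilot} proves the bound $O(R_n)$ for every $D\ge1$.

For the sharp bound, fix $\delta>0$. Once the tuning vector has been chosen, \eqref{eq:bad} lets us take $A$ so large that $E[\mathcal M1_{\Omega^c}]\le\delta R_n$ for large $n$. It remains to bound $E_0\mathcal M$ on $\Omega$.

Suppose first that $\gamma_\infty=\infty$. Choose $\gamma=\infty$, then $\lambda<1/\sigma^2$ and $K$ with $K/((K-2)\lambda\sigma^2)\le1+\delta$, and then $b$ as in Lemma~\ref{lem:mix}. Here $\Delta=o(r_n)$. Lemmas~\ref{lem:filter} and~\ref{lem:mix}, together with \eqref{eq:RP}, give
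\[
E_0\mathcal M\le(1+\delta)\,2\sigma^2L/n+o(r_n)\le(1+\delta+o(1))R_n .
\]

Now suppose that $\gamma_\infty<\infty$. Choose a rational $\gamma>\gamma_\infty$ with $H=H_s(\gamma)\le H_s(\gamma_\infty)+\delta$. Choose $\lambda$ with $\gamma_\infty/\gamma<\lambda\sigma^2<1$, and choose $b$ as in Lemma~\ref{lem:mix}. Finally, take $K>2/\alpha$ so large that
\[
\frac{KP_s}{K-1}\le P_s+\delta,\qquad\frac K{K-2}\Big(H+\delta+\frac{C_\gamma}K\Big)\le H+2\delta,\qquad\frac{2(H+\delta)+C_\gamma}K\le\frac{\alpha\delta}2 .
\]
By Lemma~\ref{lem:filter} and \eqref{eq:RP}, $E_0\|f_{S^0}^P-f^0\|^2\le(P_s+\delta+o(1))\Delta$. Batch $0$ determines which of the following cases occurs.

\emph{Case 1: $\tilde S=S^0$.} Then $B=S^0$, and $S^0$ is the only set in this run. So $f_{S^0}^P$ is a candidate.

\emph{Case 2: $\tilde S\ne S^0$ and $Z\le(H+\delta)\Delta$.} Lemmas~\ref{lem:filter}, \ref{lem:key} and~\ref{lem:mix} give
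\[
\frac{E_0\|f^{mix}-f^0\|^2}\Delta\le\frac K{K-2}\Big\{(1-\alpha)(H+\delta)+\alpha H-2\gamma+\frac{C_\gamma}K+\frac{2\gamma_\infty}{\lambda\sigma^2}\Big\}+o(1)\le H+2\delta+o(1).
\]

\emph{Case 3: $\tilde S\ne S^0$ and $Z>(H+\delta)\Delta$.} Lemma~\ref{lem:true} gives $\Lambda_{S^0}\ge(2\gamma+\alpha\delta/2-o_p(1))\Delta$. By Lemma~\ref{lem:false}, $S^0$ is on the short list with probability $1-o(1)$. If it is not, we still have $\mathcal M\le Ar_n$. Hence $E_0\mathcal M\le E_0\|f_{S^0}^P-f^0\|^2+o(\Delta)$.

In all three cases, $E_0\mathcal M\le(\max\{P_s,H_s(\gamma_\infty)\}+3\delta+o(1))\Delta$. Since $H_s$ is continuous and $\delta$ is arbitrary, the upper bound follows.
\end{proof}

\section{The Minimax Lower Bound}\label{app:lower}

The first bound below is Pinsker's argument. The second establishes the ``nothing'' side of an all-or-nothing transition; see \cite{NZ} for such transitions in Gaussian additive models.

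\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Let $D\ge1$. Take uniform features and independent $\mathcal N(0,\sigma^2)$ noise. Conditions (\textbf{Des}) and (\textbf{Noi}) hold because $U\ge\max(1,2\sigma)$. We may again assume that $\gamma_n\to\gamma_\infty\in[0,\infty]$. Fix $\delta\in(0,1)$.

\emph{Step 1: the priors.} Given $S$, let $f^0=\sum\beta_\bj\psi_\bj$, where $\bj$ ranges over $\{2,3,\dots\}^D$ and $\psi_\bj$ is evaluated at the features in $S$. The coefficients are independent $\mathcal N(0,\sigma^2v_\bj/n)$ variables. Functions that belong to different sets $S$ are then orthogonal. We use two kinds of variances.
\begin{itemize}
\item[(a)] $v_\bj=v(c_\bj/x_n)$, where $v\ge0$ is nonzero, continuous and compactly supported on $[0,\infty)$, and $\int t^{2s}v<1$.
\item[(b)] $v_\bj=2(1-\delta)L/k_n^D$ on $\{2,\dots,k_n+1\}^D$, and $v_\bj=0$ elsewhere. Here $k_n\to\infty$ so slowly that $k_n^{2sD}L/n\to0$ and $(k_n+1)^D\le x_n$.
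\end{itemize}
Only $o(N)$ indices with $c_\bj=O(x_n)$ have an entry equal to one. So \eqref{eq:count} gives $\sum_\bj F(c_\bj/x_n)=N(\int F+o(1))$ for every continuous, compactly supported $F$. In case (a), Chebyshev's inequality then shows that $\|f^0\|_{(s)}^2\to Q^2\int t^{2s}v<Q^2$ in probability. In case (b), $E\|f^0\|_{(s)}^2\to0$. In both cases $\Pr(f^0\in\mathcal E_S)\to1$.

Put $\mathcal V=E\|f^0\|^2=\sigma^2\sum v_\bj/n$. Since $\max v_\bj=o(\sum v_\bj)$, we have $\|f^0\|^2/\mathcal V\to1$ in mean square. Project an arbitrary estimator onto the ball $\{\|f\|^2\le2\mathcal V\}$. When $f^0$ lies both in this ball and in $\mathcal E_S$, the projection does not increase the loss. The complementary event contributes $o(\mathcal V)$ to the average risk of the projected estimator. Hence the minimax risk is at least the Bayes risk minus $o(\mathcal V)$.

\emph{Step 2: a known set.} Fix $S$ and use (a). Restrict to the indices with $v_\bj>0$. Let $\Sigma=\operatorname{diag}(v_\bj)$, and let $\hat G$ be the empirical Gram matrix of all $n$ observations, so that $E\hat G=I$. The trace of the inverse is convex, so the Bayes risk satisfies
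\[
\frac{\sigma^2}nE\operatorname{tr}(\Sigma^{-1}+\hat G)^{-1}\ge\frac{\sigma^2}n\sum_\bj\frac{v_\bj}{1+v_\bj}=\Delta\Big(\int\frac v{1+v}+o(1)\Big).
\]
Take $v=(1-\delta)\min(v^P,1/\delta)$, and let $\delta\to0$ after $n\to\infty$. By \eqref{eq:pinsker}, the minimax risk is at least $(P_s-o(1))\Delta$. This settles the case $\gamma_\infty=0$.

\emph{Step 3: a hidden set.} Let $\gamma_\infty>0$, and draw $S$ uniformly from all $M=\binom dD$ sets. Then $\log M\sim L$ and $\log n=o(L)$. If $\gamma_\infty<\infty$, use (a) with $v=(1-\delta)v_{\gamma_\infty}$. Otherwise use (b). In both cases
\begin{equation}\label{eq:KL}
\sum_\bj\{v_\bj-\log(1+v_\bj)\}\le2(1-\delta+o(1))L,\qquad\sum_\bj v_\bj=O(L),\qquad\mathcal V\sim(1-\delta)H_s(\gamma_n)\Delta .
\end{equation}
In case (a), the first bound uses the convexity of $y-\log(1+y)$.

Let $\mathcal L_{S'}$ be the likelihood ratio of the data given the set $S'$, relative to the law with $f^0=0$. The marginal law of the data has likelihood ratio $\bar{\mathcal L}=M^{-1}\sum_{S'}\mathcal L_{S'}$. Under that law, therefore, $\Pr(\bar{\mathcal L}\le1/n)\le1/n$.

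Given the true set $S$ and the features, the outcomes are Gaussian. Diagonalizing their covariance gives
\[
2\log\mathcal L_S=\sum_r\{\omega_r\xi_r^2-\log(1+\omega_r)\}.
\]
Here the $\xi_r$ are independent standard normal variables, and the $\omega_r$ are the eigenvalues of $\Sigma^{1/2}\hat G\Sigma^{1/2}$. Apply \eqref{eq:iso} to the full sample and the single set $S$. With probability tending to one, the ordered $\omega_r$ agree with the ordered $v_\bj$ up to factors $1\pm\kappa$. Chebyshev's inequality and \eqref{eq:KL} now give $\log\mathcal L_S\le(1-\delta+o_p(1))L$. So the posterior probability of the true set satisfies
\[
\pi_S=\frac{\mathcal L_S}{M\bar{\mathcal L}}\to0\quad\text{in probability}.
\]

Let $\bar f_{S'}$ be the posterior mean of $f^0$ given the set $S'$. These functions are orthogonal, and the Bayes estimator is $\sum_{S'}\pi_{S'}\bar f_{S'}$. By Jensen's inequality, its expected squared norm is
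\[
E\sum_{S'}\pi_{S'}^2\|\bar f_{S'}\|^2\le E\big[\pi_S\|f^0\|^2\big]=o(\mathcal V).
\]
The Bayes risk equals $\mathcal V$ minus this quantity. By \eqref{eq:KL} it is $(1-\delta-o(1))H_s(\gamma_n)\Delta$. Letting $\delta\to0$ and combining with Step 2 completes the proof.
\end{proof}

\section{The Extremal Problem}\label{app:H}

\begin{lemma}\label{lem:H}
For every $\gamma>0$ there are $\alpha\in(0,1)$ and $\alpha'>0$ for which the function $v_\gamma$ in \eqref{eq:v} satisfies both constraints of \eqref{eq:H} with equality. This function attains the supremum, and
\begin{equation}\label{eq:dual}
\alpha'+\int\{\log(1+v_\gamma)-w_\gamma\}=\alpha H_s(\gamma)-2\gamma .
\end{equation}
The function $H_s$ is concave, continuous and strictly increasing on $[0,\infty)$. It satisfies $H_s(0)=0$ and $2\gamma\le H_s(\gamma)\le2\gamma+C$.
\end{lemma}
\begin{proof}
For $\alpha\in(0,1)$ put
\[
w_*(t)=\alpha(1-t^{2s})_+,\qquad v_*=\frac{w_*}{1-w_*},\qquad\tau_\alpha=\Big(\int t^{2s}v_*\Big)^{-\frac1{2s+1}}.
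\]
The function $v(t)=v_*(t/\tau_\alpha)$ has the form \eqref{eq:v}, and $\int t^{2s}v=1$. The integral $\int\{v-\log(1+v)\}$ is continuous in $\alpha$. As $\alpha\to0$, it is $O(\alpha^{2-1/(2s+1)})$, and $\int v=O(\alpha^{2s/(2s+1)})$.

As $\alpha\to1$, the function $v_*$ increases to $(t^{-2s}-1)_+$, which is not integrable because $2s>1$. Meanwhile $\int\log(1+v_*)$ stays bounded and $\tau_\alpha$ has a positive limit. So $\int\{v-\log(1+v)\}\to\infty$, and some $\alpha$ gives the value $2\gamma$.

Fix this $\alpha$, and write $v=v_\gamma$ and $w=w_\gamma$. For each $t$, the concave function $y\mapsto wy-y+\log(1+y)$ is maximized over $y\ge0$ at $y=v$. Its maximum is $\log(1+v)-w$. Also $\alpha\le w+\alpha't^{2s}$, with equality where $v>0$. Every feasible $\tilde v$ therefore satisfies
\[
\alpha\int\tilde v\le\alpha'+\int w\tilde v\le\alpha'+2\gamma+\int\{\log(1+v)-w\},
\]
with equality for $\tilde v=v$. This proves optimality and \eqref{eq:dual}.

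We have $H_s(\gamma)=2\gamma+\int\log(1+v)$ and
\[
0\le\log(1+v)\le\log(1+t^{-2s})+t^{2s}v .
\]
This gives the two-sided bound. The constraints in \eqref{eq:H} are jointly convex in $(v,\gamma)$, so $H_s$ is concave. Being concave, nondecreasing and unbounded, it is strictly increasing, and it is continuous on $(0,\infty)$. Finally, the behavior of $\int v$ as $\alpha\to0$ shows that $H_s(0+)=0=H_s(0)$.
\end{proof}

\end{document}
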